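\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\X{{\mathbf{X}}}\def\Y{{\mathbf{Y}}}\def\Z{{\mathbf{Z}}}
\def\U{{\mathbf{U}}}\def\V{{\mathbf{V}}}\def\W{{\mathbf{W}}}
\def\M{{\mathbf{M}}}\def\N{{\mathbf{N}}}\def\E{{\mathbf{E}}}
\def\I{{\mathbf{I}}}\def\Q{{\mathbf{Q}}}\def\R{{\mathbf{R}}}
\def\bP{{\mathbf{P}}}\def\bS{{\mathbf{S}}}\def\bH{{\mathbf{H}}}
\def\bu{{\mathbf{u}}}\def\bv{{\mathbf{v}}}\def\bw{{\mathbf{w}}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\hg}{\widehat{\nabla}}
\newcommand{\fn}[1]{\Vert #1\Vert_F}
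\newcommand{\sn}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Stochastic Gradient Descent with Low-Rank Projections:\\ Nearly Optimal Mini-Batches without Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rank of the iterates of projected Stochastic Gradient Descent (SGD) for smooth convex minimization over the spectrahedron. Garber (2020) proved that, near a strictly complementary solution of rank $r$, mini-batch SGD has iterates of rank at most $r$ with probability $1/2$, so that its projections need only low-rank SVDs. His batch-size grows like $r^2$, and his warm-start radius shrinks polynomially with $r$ and with the smallest positive eigenvalue of the solution. For the same algorithm we remove strict complementarity and all dependence on the spectrum of the solution, and we reduce the dependence on $r$ in both quantities to a polylogarithmic one. The guarantee holds with high probability, and for step-sizes large enough that mini-batches accelerate convergence. This resolves both issues left open in that work. If the SVD rank may be doubled, the batch-size becomes independent of $r$, and we prove an essentially matching lower bound. We also show that from an arbitrary starting point the iterates have low rank after an explicit number of steps.
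\end{abstract}

\section{Introduction}
The usual convex relaxations of matrix completion, phase retrieval and related low-rank recovery tasks can be written as
\begin{equation}\label{eq:prob}
\min_{\X\in\mS_n}f(\X),\qquad \mS_n:=\{\X\in\mbS^n~|~\X\succeq0,~\trace(\X)=1\}.
\end{equation}
Here $\mbS^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product. The function $f:\mbS^n\to\reals$ is convex, and its gradient is $\beta$-Lipschitz in the Frobenius norm $\fn{\cdot}$. We write $\sn{\cdot}$ for the spectral norm, $\mX^*$ for the set of minimizers, $f^*$ for the optimal value, and $h(\X):=f(\X)-f^*$. As in \cite{Garber20}, we access $f$ through an oracle which, given $\X\in\mS_n$, uses fresh randomness to return $\hg\in\mbS^n$ with
\[
\mathbb{E}[\hg]=\nabla f(\X),\qquad \fn{\hg}\le G,\qquad \sn{\hg}\le B,\qquad \mathbb{E}\fn{\hg-\nabla f(\X)}^2\le\sigma^2 .
\]
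The method we analyze is Algorithm \ref{alg:sgd}. Its expensive operation is the Euclidean projection $\Pi$ onto $\mS_n$, which has the following well-known form.

\begin{lemma}\label{lem:proj}
If $\M=\sum_i\lambda_i\bv_i\bv_i^\top$ is an eigen-decomposition, then $\Pi[\M]=\sum_i\max\{\lambda_i-\lambda,0\}\bv_i\bv_i^\top$, where the threshold $\lambda$ is determined by $\trace(\Pi[\M])=1$.
\end{lemma}

A projection of rank at most $k$ is therefore determined by the $k$ leading eigenpairs of $\M$. A bound on the rank of the iterates thus bounds both the cost of an iteration and the memory needed to store them.

\begin{algorithm}
\caption{Mini-batch projected SGD}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE input: $\X_1\in\mS_n$, step-size $\eta>0$, batch-size $L$, horizon $T\ge2$
\FOR{$t=1,\dots,T-1$}
\STATE $\hg_t\gets$ the average of $L$ oracle answers at $\X_t$
\STATE $\X_{t+1}\gets\Pi[\X_t-\eta\hg_t]$
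\ENDFOR
\end{algorithmic}
\end{algorithm}

The gradient of $f$ takes a single value $\nabla^*$ on $\mX^*$ (see \eqref{eq:grad} below). Let $\mu_1\le\dots\le\mu_n$ be its eigenvalues, which we assume are not all equal, and set
\[
r:=\text{the multiplicity of }\mu_1,\qquad \delta:=\mu_{r+1}-\mu_1>0 .
\]
By first-order optimality, the range of each minimizer lies in the eigenspace of $\mu_1$, so its rank is at most $r$. A minimizer $\X^*$ is \emph{strictly complementary} if its rank equals $r$. This is the eigen-gap assumption of Garber \cite{Garber20}. Under it, he proved that with probability $1/2$ all iterates have rank at most $r$ and the error is $O(GR_0\log T/\sqrt T)$, provided that $T$ is large, $\rank(\X_1)\le r$,
\begin{equation}\label{eq:old}
\fn{\X_1-\X^*}\le\frac{R_0}{2},\quad R_0:=\frac{\delta}{8\left(r\beta+\sqrt{2r}B/\lambda_r(\X^*)\right)},\quad \eta=\frac{R_0}{10G\sqrt T\log(8T)},
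\end{equation}
and $L$ is at least of order $\max\{\sigma^2/(GR_0)^2,~r^2B^2\delta^{-2}\log(nT)\}$. Here $\lambda_r(\X^*)$ is the $r$th largest eigenvalue. The radius $R_0$ degenerates as $\lambda_r(\X^*)\to0$, and the rate does not improve with $L$.

We assume nothing about the rank, spectrum or uniqueness of the minimizers. To measure the quality of a starting point, recall that the normal cone of $\mS_n$ at $\X$ is $\mN(\X)=\{-\nu\I-\bS~|~\nu\in\reals,~\bS\succeq0,~\bS\X=0\}$, and define
\[
\rho(\X):=\min_{\N\in\mN(\X)}\fn{\nabla f(\X)+\N},\qquad \phi(\X):=\rho(\X)+\sqrt{2\beta h(\X)} .
\]
To allow an SVD rank $k$ larger than $r$, define for $r\le k\le n$
\[
\Gamma_k:=\min\{G,B\sqrt k\},\qquad \gamma_k:=\min_{\nu\in\reals}\Big(\sum_{i=1}^{k+1}(\mu_i-\nu)^2\Big)^{1/2}\quad(\gamma_n:=\infty).
\]
For $k<n$ we have $\gamma_k^2=\frac1{k+1}\sum_{i<j\le k+1}(\mu_j-\mu_i)^2\ge\frac{r(k+1-r)}{k+1}\delta^2$. In particular,
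\begin{equation}\label{eq:gamma}
\gamma_r\ge\delta/\sqrt2,\qquad \gamma_{\min\{2r-1,n\}}\ge\delta\sqrt{r/2}.
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $T\ge2$, $p\in(0,1)$, $\Lambda:=\log(2nT/p)$ and $D:=\dist(\X_1,\mX^*)$. Suppose that either
\begin{equation}\tag{A}\label{eq:A}
k=r,\quad \phi(\X_1)\le\frac{c_0\delta}{\log^2(2r)},\quad L\ge\frac{C_0B^2\log^4(2r)}{\delta^2}\Lambda,\quad \eta\le\eta_0:=\frac{1}{r\beta\log(2T)},
\end{equation}
or
\begin{equation}\tag{B}\label{eq:B}
r\le k\le n,\quad \phi(\X_1)\le c_0\gamma_k,\quad L\ge\frac{C_0\Gamma_k^2}{\gamma_k^2}\Lambda,\quad \eta\le\eta_0:=\frac{1}{\beta\log(2T)} .
\end{equation}
Then with probability at least $1-p$ the iterates of Algorithm \ref{alg:sgd} satisfy
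\begin{enumerate}
\item $\rank(\X_t)\le k$ for all $1\le t\le T$;
\item $\displaystyle f(\X_t)-f^*\le C\Big(\frac{D^2}{\eta t}+\frac{\eta\,\Gamma_k^2\,\Lambda\log(2T)}{L}\Big)$ for all $2\le t\le T$.
\end{enumerate}
\end{theorem}

Up to absolute constants, the hypotheses of \cite{Garber20} imply \eqref{eq:A}, and item 2 then gives the rate of \cite{Garber20} for the last iterate (Appendix \ref{app:compare}). The condition on $\phi(\X_1)$ can also be met, after a single low-rank step, from a point of any rank that is nearly optimal in distance or only in value.

\begin{corollary}[initialization]\label{cor:init}
Let $r\le k<n$ and $0<\theta\le\gamma_k$, and let $\X_0\in\mS_n$ satisfy
\[
\dist(\X_0,\mX^*)\le c\theta/\beta\qquad\text{or}\qquad f(\X_0)-f^*\le c^2\theta^2/\beta .
\]
Let $\X_1$ be the result of one SGD step from $\X_0$, with step-size $1/\beta$ and batch-size at least $C\Gamma_k^2\theta^{-2}\log(4n/p)$. Then with probability at least $1-p$, $\rank(\X_1)\le k$ and $\phi(\X_1)\le\theta$.
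\end{corollary}

This step costs $O(rL)$ samples for \eqref{eq:A} and $O(L)$ samples for \eqref{eq:B}. Table \ref{tab} lists the resulting guarantees. Section \ref{sec:tight} shows that the batch-size and the warm-start condition in \eqref{eq:A} are essentially optimal apart from the powers of $\log(2r)$.

\begin{table}[h]\renewcommand{\arraystretch}{1.3}\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
& rank & warm-start radius & batch-size divided by $\Lambda$ & probability\\\hline
\cite{Garber20} & $r$ & $\delta/(r\beta+\sqrt rB/\lambda_r(\X^*))$ & at least $r^2B^2/\delta^2$ & $1/2$\\\hline
\eqref{eq:A} & $r$ & $\delta/(\beta\log^2(2r))$ & $\log^4(2r)B^2/\delta^2$ & $1-p$\\\hline
\eqref{eq:B} & $r$ & $\delta/\beta$ & $\min\{G^2,rB^2\}/\delta^2$ & $1-p$\\\hline
\eqref{eq:B} & $2r-1$ & $\sqrt r\delta/\beta$ & $\min\{G^2/r,B^2\}/\delta^2$ & $1-p$\\\hline
\end{tabular}
\caption{Guarantees up to absolute constants. Only the first row needs strict complementarity. The other radii refer to the point $\X_0$ of Corollary \ref{cor:init}.}\label{tab}
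\end{table}

The admissible step-sizes are large enough for the rate to benefit from mini-batches.

\begin{corollary}[sample complexity]\label{cor:sample}
Consider the setting of Theorem \ref{thm:main}, with $D$ any positive upper bound on $\dist(\X_1,\mX^*)$.
\begin{enumerate}
\item If $\eta=\min\{\eta_0,\frac{D\sqrt L}{\Gamma_k\sqrt{T\Lambda\log(2T)}}\}$, then with probability at least $1-p$ all iterates have rank at most $k$ and
$h(\X_T)=O\Big(\frac{D^2}{\eta_0T}+\Gamma_kD\sqrt{\frac{\Lambda\log(2T)}{LT}}\Big)$.
\item If $p=1/4$, $\eta=\min\{\eta_0,\frac{D\sqrt L}{\sigma\sqrt T}\}$, and $\tau$ is uniform on $\{2,\dots,T\}$, then with probability at least $1/2$ all iterates have rank at most $k$ and
$h(\X_\tau)=O\big(\frac{D^2}{\eta_0T}+\frac{\sigma D}{\sqrt{LT}}\big)$.
\end{enumerate}
\end{corollary}

With the smallest admissible $L$, item 2 reaches error $\epsilon$ from $O(\sigma^2D^2/\epsilon^2)$ samples, plus a term that grows only like $1/\epsilon$ up to logarithms. The leading term is that of SGD with no rank requirement. Both corollaries are proved in Appendix \ref{app:cor}.

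Finally, the warm start can be exchanged for a burn-in period.

\begin{theorem}\label{thm:global}
Let $r\le k<n$, let $\X_1\in\mS_n$ be arbitrary, and let $D,\Lambda$ be as in Theorem \ref{thm:main}. If $\eta\le1/(\beta\log(2T))$ and $L\ge CG^2\Lambda/\gamma_k^2$, then with probability at least $1-p$,
\[
\rank(\X_t)\le k\qquad\text{whenever}\qquad 4+\frac C\eta\Big(\frac{D}{\gamma_k}+\frac{\beta D^2}{\gamma_k^2}\Big)\le t\le T .
\]
\end{theorem}

\begin{remark}
For a fixed problem and $\eta$ of order $1/\sqrt T$, Theorem \ref{thm:global} says that only the first $O(\sqrt T)$ of the $T$ projections can require a high-rank SVD.
\end{remark}

\subsection{Related work}
The closest work is \cite{Garber20}. From it we take the model and the plan of combining a deterministic rank criterion with martingale concentration. It builds on \cite{Garber19}, which treats mainly exact gradients and whose radius is proportional to the step-size. Garber and Kaplan \cite{GK20} obtained a stochastic guarantee for a low-rank version of matrix exponentiated gradient, again under strict complementarity and with constant probability. Recently, Garber \cite{Garber26a} bounded the rank of the iterates of a Frank--Wolfe-type method without strict complementarity, using exact gradients. Methods based on weak proximal oracles \cite{GK19,Garber26b} also use only low-rank SVDs, but rely on strong convexity or quadratic growth, which we do not assume.

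A related literature studies the identification of active manifolds. Plain proximal SGD can fail to identify them \cite{DR21,PLS18}. Identification is restored by dual averaging \cite{LW12,DR21}, variance reduction \cite{PLS18} or normal-map updates \cite{QJM23}. In degenerate problems one identifies a larger stratum determined by the dual solution \cite{FGMP19}, and our $r$ is an instance of this principle. Qin and Liang \cite{QL25} treat degeneracy and non-vanishing errors, including mini-batch SGD, in the abstract framework of partial smoothness. Our contribution is a quantitative bound for the whole trajectory, in which the warm-start region and the batch-size depend neither on the step-size nor on the spectrum of a minimizer.

High-probability last-iterate rates for SGD are known \cite{HLPR19,LZ24}. The new content of Theorem \ref{thm:main} is the rank bound, together with the replacement of $G$ by $\Gamma_k$ that it permits. Comparing an iterate with earlier points of the trajectory is familiar from last-iterate analyses \cite{SZ13}. Lemma \ref{lem:exact} is a discrete form of Brezis's regularizing estimate for gradient flows \cite{Brezis73}, proved by a standard potential argument (compare \cite{CZ22}). Lemma \ref{lem:schur} uses classical tools for Schur multipliers, namely Fourier representation and the logarithmic bound for triangular truncation \cite{KP70,Davies88}. Freezing coefficients, as in Lemma \ref{lem:spectral}, is a standard device for parabolic equations.

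\section{Analysis}
The argument in \cite{Garber20} controls the range of $\X_t$ through $\fn{\X_t-\X^*}$ and the Davis--Kahan theorem, which is how $\lambda_r(\X^*)$ enters. We use instead that a small residual $\phi$ forces low rank (Lemmas \ref{lem:cert} and \ref{lem:step}). Exact gradient steps reduce the residual at a known rate (Lemma \ref{lem:exact}), and over $m$ steps the deviation of SGD from exact gradient descent grows only like $\sqrt m$ (Lemma \ref{lem:couple}). Combining these facts at all dyadic scales $m$ gives a convergent series, so noise does not accumulate in the residual (Lemma \ref{lem:chain}). This proves case \eqref{eq:B}. For case \eqref{eq:A} we start from the rank bound $2r-1$ and sharpen it to $r$ by a deterministic argument in the spectral norm (Lemma \ref{lem:spectral}).

\paragraph{Notation and basic facts.}
In this section $\eta\le1/\beta$ and $r\le k\le n$. We write
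\[
\A\X:=\Pi[\X-\eta\nabla f(\X)],\qquad \Z:=\nabla^*-\mu_1\I,\qquad |\E|_k:=\min\{\fn{\E},2\sqrt k\sn{\E}\}.
\]
Let $\bP_\X$ be the orthogonal projector onto the range of $\X$ and let $\Q:=\bP_\Z$. Thus $\rank(\Q)=n-r$ and $\Z\succeq\delta\Q$. Convexity and smoothness give the standard inequality
\begin{equation}\label{eq:coco}
f(\U)\ge f(\V)+\ip{\nabla f(\V)}{\U-\V}+\tfrac1{2\beta}\fn{\nabla f(\U)-\nabla f(\V)}^2 .
\end{equation}
It implies that $\X\mapsto\X-\eta\nabla f(\X)$, and hence $\A$, is nonexpansive. Taking $\V\in\mX^*$ gives
\begin{equation}\label{eq:grad}
\fn{\nabla f(\X)-\nabla^*}\le\sqrt{2\beta h(\X)}\qquad(\X\in\mS_n).
\end{equation}
If $\U,\V\in\mS_n$ and $\rank(\V)\le k$, then $\V-\U$ has trace zero and at most $k$ positive eigenvalues. Its nuclear norm is therefore at most $2\sqrt k\fn{\U-\V}$, and so
\begin{equation}\label{eq:dual}
|\ip{\E}{\U-\V}|\le|\E|_k\fn{\U-\V}\qquad(\E\in\mbS^n).
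\end{equation}

Now let $\X,\V\in\mS_n$ and $\X^+:=\Pi[\X-\eta(\nabla f(\X)+\E)]$. Smoothness and convexity give $f(\X^+)\le f(\V)+\ip{\nabla f(\X)}{\X^+-\V}+\frac1{2\eta}\fn{\X^+-\X}^2$. Optimality of the projection gives $\eta\ip{\nabla f(\X)+\E}{\X^+-\V}\le\ip{\X-\X^+}{\X^+-\V}$. Together,
\begin{equation}\label{eq:three}
h(\X^+)\le h(\V)+\frac{\fn{\X-\V}^2-\fn{\X^+-\V}^2}{2\eta}-\ip{\E}{\X^+-\V}.
\end{equation}
Firm nonexpansiveness of $\Pi$ gives $\fn{\X^+-\A\X}^2\le-\eta\ip{\E}{\X^+-\A\X}$. Applying \eqref{eq:dual} in these last two inequalities, we obtain
\begin{align}
\rank(\V)\le k&\quad\Longrightarrow\quad h(\X^+)\le h(\V)+\tfrac1{2\eta}\fn{\X-\V}^2+\tfrac\eta2|\E|_k^2,\label{eq:value}\\
\rank(\A\X)\le k&\quad\Longrightarrow\quad \fn{\X^+-\A\X}\le\eta|\E|_k.\label{eq:move}
\end{align}

\begin{lemma}\label{lem:cert}
Let $\Y\in\mS_n$.
\begin{enumerate}
\item If $\fn{\nabla^*+\E+\N}+|\E|_k<\gamma_k$ for some $\N\in\mN(\Y)$ and $\E\in\mbS^n$, then $\rank(\Y)\le k$. In particular, $\phi(\Y)<\gamma_k$ implies $\rank(\Y)\le k$.
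\item If $\phi(\Y)\le\delta/2$, then $\fn{\Z\bP_\Y}\le2\phi(\Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $-\N=\nu\I+\bS$ with $\bS\succeq0$ and $\bS\Y=0$. If $\rank(\Y)>k$, the $k+1$ smallest eigenvalues of $-\N$ all equal $\nu$. Consider the vector of the $k+1$ smallest eigenvalues of $\nabla^*+\E$. By the Hoffman--Wielandt inequality, it is within Euclidean distance $\fn{\nabla^*+\E+\N}$ of $(\nu,\dots,\nu)$. By the same inequality and Weyl's inequality, it is within $\min\{\fn{\E},\sqrt{k+1}\sn{\E}\}\le|\E|_k$ of $(\mu_1,\dots,\mu_{k+1})$. This contradicts the definition of $\gamma_k$.

Now let $\N$ attain $\rho(\Y)$ and put $\W:=\nabla^*+\N$. By \eqref{eq:grad}, $\fn{\W}\le\phi(\Y)$, which completes item 1. The smallest eigenvalue of $-\N$ is $\nu$, so $|\mu_1-\nu|\le\phi(\Y)$. We have $\Q\W\bP_\Y=\Z\bP_\Y+(\mu_1-\nu)\Q\bP_\Y$ and $\fn{\Q\bP_\Y}\le\fn{\Z\bP_\Y}/\delta$. If $\phi(\Y)\le\delta/2$, this gives $\fn{\Z\bP_\Y}\le\phi(\Y)+\frac12\fn{\Z\bP_\Y}$.
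\end{proof}

\begin{lemma}\label{lem:step}
Let $\X\in\mS_n$ and $\X^+=\Pi[\X-\eta(\nabla f(\X)+\E)]$. If
\[
\eta^{-1}\fn{\X-\A\X}+\fn{\nabla f(\X)-\nabla^*}+2|\E|_k<\gamma_k,
\]
then $\A\X$ and $\X^+$ both have rank at most $k$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:cert} to $\A\X$, with normal vector $\eta^{-1}(\X-\A\X)-\nabla f(\X)$ and zero perturbation. This gives $\rank(\A\X)\le k$, so \eqref{eq:move} applies. The vector $\N:=\eta^{-1}(\X-\X^+)-\nabla f(\X)-\E$ lies in $\mN(\X^+)$, and
\[
\fn{\nabla^*+\E+\N}\le\eta^{-1}\fn{\X-\A\X}+|\E|_k+\fn{\nabla f(\X)-\nabla^*}.
\]
A second application of Lemma \ref{lem:cert} gives $\rank(\X^+)\le k$.
\end{proof}

The next lemma concerns exact steps and is proved in Appendix \ref{app:exact}. We will iterate its last inequality, so it matters that the factor $1-1/m$ tends to one.

\begin{lemma}\label{lem:exact}
For all $\U,\V\in\mS_n$ and integers $m\ge1$,
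\begin{gather*}
\rho(\A\U)\le\frac{\fn{\U-\A\U}}{\eta}\le\rho(\U),\qquad h(\A\U)\le h(\U)-\frac{\fn{\U-\A\U}^2}{2\eta},\\
h(\A^m\U)\le h(\V)+\frac{\fn{\U-\V}^2}{2\eta m},\qquad \Big(1-\frac1m\Big)\rho(\A^m\U)^2\le\rho(\V)^2+\frac{\fn{\U-\V}^2}{\eta^2m^2}.
\end{gather*}
\end{lemma}

We turn to the probabilistic part of the argument. Define
\[
\E_t:=\hg_t-\nabla f(\X_t),\qquad \xi:=10B\sqrt{\Lambda/L},\qquad \omega:=20\,\Gamma_k\sqrt{\Lambda/L}.
\]

\begin{lemma}\label{lem:couple}
With probability at least $1-p$ both of the following hold.
\begin{enumerate}
\item $\sn{\E_t}\le\xi$ and $|\E_t|_k\le\omega$ for all $t<T$.
\item $\fn{\X_t-\A^{t-s}\X_s}\le2\eta\omega\sqrt{t-s}$ for all $1\le s<t\le T$ such that $\rank(\A\X_u)\le k$ for every $s\le u<t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the past, $\E_t$ is an average of $L$ independent centered matrices of spectral norm at most $2B$. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp12} gives $\Pr(\sn{\E_t}>\xi)\le2n\exp(-L\xi^2/(32B^2))\le2ne^{-3\Lambda}$. The variable $\fn{\E_t}$ has conditional mean at most $G/\sqrt L$, and changing one sample changes it by at most $2G/L$. By McDiarmid's inequality it exceeds $G/\sqrt L+3G\sqrt{\Lambda/L}$ with probability at most $e^{-3\Lambda}$. Since $\Lambda\ge1$, item 1 fails with probability at most $T(2n+1)e^{-3\Lambda}\le p/2$.

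Fix $s<t$ and let $m=t-s$ and $R=2\eta\omega\sqrt m$. For $u\ge s$ put
\[
\Y_u:=\A^{u-s}\X_s,\qquad d_u:=\fn{\X_u-\Y_u},\qquad \W_u:=\A\X_u-\A\Y_u .
\]
Let $\chi_u$ be the indicator of the event that $\rank(\A\X_u)\le k$ and $d_u\le R$. Both $\chi_u$ and $\W_u$ are determined before batch $u$ is drawn. By \eqref{eq:dual} and $\fn{\W_u}\le d_u$, each sample $\hg$ in that batch satisfies $\chi_u|\ip{\hg}{\W_u}|\le2\Gamma_kR$. Revealing the samples one at a time, the sums $M_j:=-\sum_{u=s}^{j}\chi_u\ip{\E_u}{\W_u}$, $s\le j<t$, are values of a martingale with $mL$ increments. Each increment lies in a predictable interval of length $4\Gamma_kR/L$. The maximal Azuma--Hoeffding inequality gives
\[
\Pr\Big(\max_jM_j>\frac{R^2}{4\eta}\Big)\le\exp\Big(-\frac{LR^2}{128\,m\eta^2\Gamma_k^2}\Big)\le e^{-12\Lambda}.
\]
A union bound over $(s,t)$ costs at most $T^2e^{-12\Lambda}\le p/2$.

Assume that none of these bad events occurs, and that $\rank(\A\X_u)\le k$ for $s\le u<t$. Since $\Pi$ is firmly nonexpansive and the gradient step is nonexpansive, $d_{u+1}^2\le d_{u+1}d_u-\eta\ip{\E_u}{\X_{u+1}-\Y_{u+1}}$. Write $\X_{u+1}-\Y_{u+1}=\W_u+(\X_{u+1}-\A\X_u)$. Using $2d_{u+1}d_u\le d_{u+1}^2+d_u^2$, \eqref{eq:dual} and \eqref{eq:move}, we get
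\[
d_{u+1}^2\le d_u^2-2\eta\ip{\E_u}{\W_u}+2\eta^2\omega^2 .
\]
We have $d_s=0$. If $d_s,\dots,d_j\le R$ with $j<t$, then $\chi_s=\dots=\chi_j=1$, and so $d_{j+1}^2\le2\eta M_j+2m\eta^2\omega^2\le R^2$. Item 2 follows by induction.
\end{proof}

For $t\le T$ and $m\ge2$, let $\V_{t,m}$ be the point that would have been reached at time $t$ had the last $m$ steps been exact:
\[
\V_{t,m}:=\A^{t-s}\X_s,\qquad s=\max\{t-m,1\}.
\]

\begin{lemma}\label{lem:chain}
There is an absolute constant $c_1>0$ such that the following holds on the event of Lemma \ref{lem:couple}. Suppose $\kappa:=\sqrt{\beta\eta\log(2T)}\le1$ and $\phi(\X_1)+\omega\le c_1\gamma_k$. Then for all $t\le T$ and $m\ge2$:
\begin{enumerate}
\item $\rank(\X_t)\le k$ and $\fn{\X_t-\V_{t,m}}\le2\eta\omega\sqrt m$;
\item $\phi(\V_{t,m})\le2\phi(\X_1)+C\omega(m^{-1/2}+\kappa)$ and $\sqrt{2\beta h(\X_t)}\le\phi(\X_1)+C\omega\kappa$;
\item $h(\X_t)\le C\big(\frac{D^2}{\eta t}+\eta\omega^2\log(2T)\big)$ if $t\ge2$, and $\eta^{-1}\fn{\X_t-\A\X_t}\le C\big(\frac D{\eta t}+\omega\big)$ if $t\ge3$.
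\end{enumerate}
\end{lemma}
\begin{proof}
We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\begin{gathered}
\rank(\X_t)\le k,\qquad \rank(\A\X_u)\le k\ \text{ for all }u<t,\\
h(\X_t)\le h(\X_1)+\eta\omega^2(4\log_2T+5).
\end{gathered}
\end{equation}
For $t=1$ this follows from Lemma \ref{lem:cert}. Assume \eqref{eq:ind} at time $t$. By Lemma \ref{lem:couple},
\begin{equation}\label{eq:close}
\fn{\X_u-\V_{u,m}}\le2\eta\omega\sqrt m\qquad\text{for all }u\le t,~m\ge2 .
\end{equation}

\emph{The dyadic chain.} Fix $m\ge2$. Set $(t_0,m_0)=(t,m)$ and, as long as $t_i>m_i$, set $(t_{i+1},m_{i+1})=(t_i-m_i,2m_i)$. The process stops at an index $j\le\log_2T$. Write $\V^i:=\V_{t_i,m_i}$. For $i<j$ we have $\V^i=\A^{m_i}\X_{t_{i+1}}$, and \eqref{eq:close} gives $\fn{\X_{t_{i+1}}-\V^{i+1}}^2\le8\eta^2\omega^2m_i$. Lemma \ref{lem:exact} therefore yields
\begin{equation}\label{eq:link}
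\Big(1-\frac1{m_i}\Big)\rho(\V^i)^2\le\rho(\V^{i+1})^2+\frac{8\omega^2}{m_i},\qquad h(\V^i)\le h(\V^{i+1})+4\eta\omega^2 .
\end{equation}
The last point $\V^j$ is obtained from $\X_1$ by exact steps, so $\rho(\V^j)\le\rho(\X_1)$ and $h(\V^j)\le h(\X_1)$. Also $\sum_i1/m_i\le2/m$ and $\prod_i(1-1/m_i)\ge\prod_{i\ge1}(1-2^{-i})>1/4$. Hence
\begin{equation}\label{eq:chain}
\rho(\V_{t,m})^2\le4\rho(\X_1)^2+\frac{64\omega^2}{m},\qquad h(\V_{t,m})\le h(\X_1)+4\eta\omega^2\log_2T .
\end{equation}
Together with \eqref{eq:ind} and \eqref{eq:close}, this gives items 1 and 2 at time $t$.

\emph{The induction step.} Let $\V:=\V_{t,2}$. For $c_1$ small, item 2 gives $\phi(\V)<\gamma_k$, so $\rank(\V)\le k$. Nonexpansiveness of $\A$, Lemma \ref{lem:exact} and \eqref{eq:close} give the first inequality below, and for $t<T$, \eqref{eq:value} gives the second:
\begin{equation}\label{eq:last}
\eta^{-1}\fn{\X_t-\A\X_t}\le\rho(\V)+6\omega,\qquad h(\X_{t+1})\le h(\V)+5\eta\omega^2 .
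\end{equation}
By the first of these, \eqref{eq:grad} and item 2, the left-hand side of the condition in Lemma \ref{lem:step} for $(\X_t,\E_t)$ is at most $C(\phi(\X_1)+\omega)$. For $c_1$ small this is less than $\gamma_k$, so $\A\X_t$ and $\X_{t+1}$ have rank at most $k$. The second inequality and \eqref{eq:chain} complete \eqref{eq:ind} at time $t+1$.

\emph{Item 3.} Let $\X^*$ be the minimizer closest to $\X_1$. For $t\ge3$ the chain starting from $(t,2)$ has $j\ge1$. Put $m'=m_{j-1}$. Then $t_j\le2m'$ and $t=t_j+m_0+\dots+m_{j-1}\le4m'$. Since $\A$ is nonexpansive and fixes $\X^*$, we have $\fn{\V^j-\X^*}\le D$, and so $\fn{\X_{t_j}-\X^*}^2\le2D^2+16\eta^2\omega^2m'$. For the last link, apply Lemma \ref{lem:exact} with comparator $\X^*$ in place of $\V^j$, recalling that $\rho(\X^*)=h(\X^*)=0$. Using \eqref{eq:link} for the other links, we obtain
\[
\rho(\V_{t,2})\le C\Big(\frac D{\eta t}+\omega\Big),\qquad h(\V_{t,2})\le C\Big(\frac{D^2}{\eta t}+\eta\omega^2\log(2T)\Big).
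\]
By \eqref{eq:last}, this proves item 3 except for the bounds on $h(\X_2)$ and $h(\X_3)$. These follow from \eqref{eq:value} with $\V=\X^*$, because $\rank(\X^*)\le k$ and, by \eqref{eq:close}, $\fn{\X_t-\X^*}\le D+3\eta\omega$ for $t\le2$.
\end{proof}

For $k=r$, Lemma \ref{lem:chain} may require $\sqrt r\,\xi\le c\delta$, because it measures the motion of the iterates in the Frobenius norm. To remove the factor $\sqrt r$ we need a bound on entrywise products, denoted $\circ$, in the spectral norm. Its proof is in Appendix \ref{app:schur}.

\begin{lemma}\label{lem:schur}
Let $\M$ be a matrix with at most $m$ columns, and let $x_{ij}=\alpha_i/\lambda_j$ with all $\alpha_i,\lambda_j>0$. For $q\in\{1,2\}$ and an integer $l\ge q$, let $\mathbf{F}_{q,l}$ be the matrix with entries $x_{ij}^q(1+x_{ij})^{-l}$. Then
\[
\sn{\mathbf{F}_{q,q}\circ\M}\le C\log(2m)\sn{\M},\qquad \sn{\mathbf{F}_{q,l}\circ\M}\le Cl^{-q}\sn{\M}\quad(l>q).
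\]
\end{lemma}

\begin{lemma}\label{lem:spectral}
There is an absolute constant $c_2>0$ with the following property. Let $m\ge2$ be an integer, $\ell:=\log(2m)$ and $0<\varepsilon\le c_2\delta/\ell^2$. Suppose that a run of Algorithm \ref{alg:sgd} satisfies:
\begin{enumerate}
\item $\phi(\X_1)\le\varepsilon$, and $\sn{\hg_t-\nabla^*}\le\varepsilon$ for all $t<T$;
\item for every $t\le T$, $\rank(\X_t)\le m$, and some $\V\in\mS_n$ has $\phi(\V)\le\varepsilon$ and $\fn{\X_t-\V}\le\eta m\varepsilon$.
\end{enumerate}
Then $\rank(\X_t)\le r$ for all $t\le T$.
\end{lemma}
\begin{proof}
Let $\bP_t:=\bP_{\X_t}$ and $a_t:=\sn{\Z\bP_t}$. If $\rank(\X_t)>r$, the ranges of $\X_t$ and $\Z$ share a unit vector, and then $a_t\ge\delta$. We prove by induction that
\[
a_t\le a:=K\ell\varepsilon ,
\]
where $K\ge2$ is an absolute constant fixed at the end, and $c_2:=K^{-2}$. With this choice $2\varepsilon\le a<\delta$ and $a^2\le\varepsilon\delta$, so the claim implies the lemma. No constant $C$ below depends on $K$. Lemma \ref{lem:cert} gives $a_1\le2\varepsilon$. Fix $t\ge2$ and assume $a_s\le a$ for all $s<t$.

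\emph{Step 1: the threshold.} By Lemma \ref{lem:proj}, for each $s<t$ there are $\nu_s\in\reals$ and $\bS_s\succeq0$ with
\begin{equation}\label{eq:kkt}
\Delta_s:=\X_{s+1}-\X_s=-\eta(\Z+\bH_s)+\bS_s,\qquad \bS_s\bP_{s+1}=0,\qquad \bH_s:=\hg_s-\nabla^*-\nu_s\I .
\end{equation}
Both iterates lie in $\mS_n$, so $\trace(\bP_s\Delta_s)\le0\le\trace(\bP_{s+1}\Delta_s)$. By \eqref{eq:kkt},
\[
\trace(\bP_{s+1}(\Z+\bH_s))\le0\le\trace(\bP_s(\Z+\bH_s)).
\]
Since $0\preceq\Z\preceq\Z^2/\delta$, this gives $-\varepsilon\le\nu_s\le\varepsilon+a_s^2/\delta\le2\varepsilon$. Thus $\sn{\bH_s}\le3\varepsilon$.

\emph{Step 2: the length of a step.} We claim that for $s<t$,
\begin{equation}\label{eq:speed}
\sn{\Delta_s}\le\eta(2a_s+3a_{s+1}+9\varepsilon).
\end{equation}
Let $y:=a_{s+1}+3\varepsilon$ and $\bP^\perp:=\I-\bP_{s+1}$. By \eqref{eq:kkt}, $\sn{\Delta_s\bP_{s+1}}\le\eta y$. In the decomposition
\[
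\Delta_s=\Delta_s\bP_{s+1}+\bP_{s+1}\Delta_s\bP^\perp-\bP^\perp\X_s\bP^\perp
\]
the first two terms have norm at most $\eta y$. It remains to show that $\theta:=\sn{\bP^\perp\X_s\bP^\perp}\le\eta(2a_s+y)$, and we may assume $\theta>\eta y$. Let $\bu=\bP^\perp\bu$ be a unit eigenvector of $\bP^\perp\X_s\bP^\perp$ with eigenvalue $\theta$. Then $\theta\bu=\X_s\bu-\bw$, where $\bw:=\bP_{s+1}\X_s\bu=-\bP_{s+1}\Delta_s\bu$. The vector $\bw$ lies in the range of $\bP_{s+1}$ and has norm at most $\theta$. The vector $\X_s\bu$ lies in the range of $\bP_s$ and has norm at most $2\theta$. Hence $\sn{\Z\bu}\le2a_s+a_{s+1}$. Using $\X_{s+1}\bu=0$ and $\bS_s\succeq0$,
\[
\theta=-\bu^\top\Delta_s\bu\le\eta\,\bu^\top(\Z+\bH_s)\bu\le\eta(2a_s+y).
\]
This proves \eqref{eq:speed}. Consequently,
\begin{equation}\label{eq:drift}
\sn{\Delta_s}\le C\eta a\quad(s\le t-2),\qquad \sn{\X_t-\X_s}\le C\eta(t-s)(a+a_t)\quad(s\le t).
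\end{equation}

\emph{Step 3: a linear recursion.} By \eqref{eq:kkt}, $(\Delta_s+\eta\Z+\eta\bH_s)\X_{s+1}=0$. We freeze the right-hand factor at time $t$ in two of the three terms:
\begin{equation}\label{eq:frozen}
\Delta_s\X_t+\eta\Z\X_{s+1}=-\eta\bH_s\X_t+\R_s,\qquad \R_s:=(\Delta_s+\eta\bH_s)(\X_t-\X_{s+1}).
\end{equation}
Let $(z_i,\bu_i)$ and $(\lambda_j,\bv_j)$ be the eigenpairs of $\Z$ and of $\X_t$ with positive eigenvalues, the eigenvectors in each family being orthonormal. For an $n\times n$ matrix $\M$, let $[\M]$ be the matrix with entries $\bu_i^\top\M\bv_j$. It has at most $m$ columns, and its spectral and Frobenius norms are those of $\Q\M\bP_t$. Put $x_{ij}:=\eta z_i/\lambda_j$. Then
\[
a_t=\sn{[\Z]},\qquad [\Z]_{ij}=\eta^{-1}x_{ij}[\X_t]_{ij},
\]
and \eqref{eq:frozen} reads
\[
(1+x_{ij})[\X_{s+1}]_{ij}=[\X_s]_{ij}-\eta[\bH_s]_{ij}+\lambda_j^{-1}[\R_s]_{ij}.
\]
Unroll this over the last $J:=\min\{m,t-1\}$ steps and multiply by $x_{ij}/\eta$. Since $\lambda_j^{-1}=x_{ij}/(\eta z_i)$ and $\R_{t-1}=0$, we obtain
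\begin{equation}\label{eq:unroll}
[\Z]=\frac1\eta\mathbf{F}_{1,J}\circ[\X_{t-J}]-\sum_{l=1}^J\mathbf{F}_{1,l}\circ[\bH_{t-l}]+\frac1{\eta^2}\sum_{l=2}^J\mathbf{F}_{2,l}\circ[\Z^\dagger\R_{t-l}],
\end{equation}
where the pseudo-inverse $\Z^\dagger$ has norm $1/\delta$.

\emph{Step 4: the three terms.} By Lemma \ref{lem:schur} and Step 1, the middle term of \eqref{eq:unroll} has norm at most $C\varepsilon(\ell+\sum_{l=2}^m1/l)\le C\ell\varepsilon$. By \eqref{eq:drift}, $\sn{\R_{t-l}}\le C\eta^2l\,a(a+a_t)$ for $l\ge2$. So by Lemma \ref{lem:schur} the last term has norm at most $C\ell a(a+a_t)/\delta$.

For the first term, choose $\V\in\mS_n$ with $\phi(\V)\le\varepsilon$ and $\fn{\X_{t-J}-\V}\le\eta J\varepsilon$. If $J=m$ it exists by hypothesis, and otherwise $\V=\X_1$ will do. Let $\bP:=\bP_\V$. Lemma \ref{lem:cert} gives $\fn{\Z\bP}\le2\varepsilon$, and hence $\fn{\Q\bP}\le2\varepsilon/\delta$. Decompose
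\[
\X_{t-J}=\bP\X_t+\bP(\X_{t-J}-\X_t)+(\I-\bP)(\X_{t-J}-\V).
\]
The first summand contributes the matrix with entries $(1+x_{ij})^{-J}[\Z\bP]_{ij}$, whose Frobenius norm is at most $2\varepsilon$. The entries of $\mathbf{F}_{1,J}$ lie in $[0,1/J]$, so the other two contribute Frobenius norm at most
\[
\frac{\fn{\Q\bP}\sn{\X_{t-J}-\X_t}+\eta J\varepsilon}{\eta J}\le\frac{C\varepsilon(a+a_t)}{\delta}+\varepsilon .
\]
Altogether, for an absolute constant $C_1\ge1$,
\[
a_t\le C_1\ell\varepsilon+C_1\frac{\ell a}{\delta}(a+a_t).
\]
Take $K=4C_1$. Then $\ell a/\delta\le Kc_2=1/K$, so $a_t\le a/4+(a+a_t)/4$. This gives $a_t\le a$.
\end{proof}

The two theorems follow from these lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under \eqref{eq:B} we have $\phi(\X_1)+\omega\le(c_0+20/\sqrt{C_0})\gamma_k\le c_1\gamma_k$ for suitable $c_0,C_0$. Both claims then follow from Lemmas \ref{lem:couple} and \ref{lem:chain}.

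Under \eqref{eq:A}, we use those two lemmas with $k':=\min\{2r-1,n\}$ in place of $k$, and put $m:=2r$. Then $\omega\le2\sqrt m\,\xi$ and $\xi\le10\delta/(\sqrt{C_0}\log^2(2r))$. By \eqref{eq:gamma}, $\phi(\X_1)+\omega\le c_1\gamma_{k'}$ for suitable $c_0,C_0$, so Lemma \ref{lem:chain} applies. Since $\Gamma_{k'}\le\sqrt2\,\Gamma_r$, it gives the second claim of the theorem. Since $\kappa\le1/\sqrt r$, it also gives, together with \eqref{eq:grad} and $\sn{\E_t}\le\xi$,
\begin{gather*}
\rank(\X_t)\le m,\qquad \fn{\X_t-\V_{t,m}}\le4\eta m\xi,\\
\phi(\V_{t,m})\le2\phi(\X_1)+C\xi,\qquad \sn{\hg_t-\nabla^*}\le\phi(\X_1)+C\xi .
\end{gather*}
Thus hypotheses 1 and 2 of Lemma \ref{lem:spectral} hold with $\varepsilon=C(\phi(\X_1)+\xi)$. As $\log(2m)\le2\log(2r)$, we have $\varepsilon\le c_2\delta/\log^2(2m)$ once $c_0$ is small and $C_0$ is large. Hence $\rank(\X_t)\le r$ for all $t\le T$.
\end{proof}

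\begin{proof}[Proof of Theorem \ref{thm:global}]
Use Lemmas \ref{lem:couple} and \ref{lem:chain} with $n$ in place of $k$. Since $\gamma_n=\infty$, they impose no condition on $\X_1$. We have $|\E_t|_k\le|\E_t|_n\le\omega\le20G\sqrt{\Lambda/L}$. For $3\le t<T$, item 3 of Lemma \ref{lem:chain} and \eqref{eq:grad} give
\[
\eta^{-1}\fn{\X_t-\A\X_t}+\fn{\nabla f(\X_t)-\nabla^*}+2|\E_t|_k\le C\Big(\frac D{\eta t}+\sqrt{\frac{\beta D^2}{\eta t}}+\omega\Big).
\]
If the constant in the theorem is large enough, this is less than $\gamma_k$ whenever $t+1$ is in the stated range. Lemma \ref{lem:step} then gives $\rank(\X_{t+1})\le k$.
\end{proof}

\section{Tightness of the Conditions}\label{sec:tight}
It is known that noise can push SGD off the optimal face \cite{DR21,PLS18}. The next proposition quantifies this. It shows that a batch-size of order $B^2\Lambda/\delta^2$ is needed, up to replacing $n$ by $n/r$ inside the logarithm, even when the algorithm starts at a strictly complementary minimizer.

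\begin{proposition}
Let $n\ge3r$, $0<\delta\le B/2$, $p\in(0,1/2]$ and $q:=\lfloor(n-r)/(2r)\rfloor$. There are a linear $f$ with parameters $r,\delta$, an oracle with spectral bound $B$, and a minimizer $\X_1$ of rank $r$ such that, for every $\eta>0$, the following holds. If all iterates have rank less than $2r$ with probability at least $1-p$, then
\[
L\ge\frac{B^2}{2\delta^2}\log\frac{q(T-1)}{32p}.
\]
\end{proposition}
\begin{proof}
Let $f(\X)=\delta\sum_{i>r}\X_{ii}$ and $\X_1=\diag(1/r,\dots,1/r,0,\dots,0)$. Among the last $n-r$ coordinates choose $q$ disjoint blocks of size $2r$. The oracle returns a diagonal matrix that is $0$ on the first $r$ coordinates. On each block, independently, it takes a common value in $\{-B,B\}$ with mean $\delta$. On any remaining coordinates it equals $\delta$.

As long as all block averages are nonnegative, the iterate stays at $\X_1$. The first time one is negative, the threshold in Lemma \ref{lem:proj} is positive. The first $r$ coordinates then lose mass, so some whole block becomes positive and the rank is at least $2r$.

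Let $\pi$ be the probability that a given block average is negative, and let $\vartheta=\delta/B$. Let $P_\pm$ be the laws of $L$ independent signs with mean $\pm\vartheta$. For odd $L$, symmetry and the Cauchy--Schwarz inequality give
\[
\pi=\tfrac12\sum_x\min\{P_+(x),P_-(x)\}\ge\tfrac14\Big(\sum_x\sqrt{P_+(x)P_-(x)}\Big)^2=\tfrac14(1-\vartheta^2)^L .
\]
For even $L$, apply this to the first $L-1$ signs and require the last one to be negative, which has probability at least $1/4$. In both cases $\pi\ge e^{-2L\vartheta^2}/16$. Finally, $(1-\pi)^{q(T-1)}\ge1-p$ forces $\pi q(T-1)\le2p$, and the bound follows.
\end{proof}

The scale of the warm-start condition for rank $r$ is also correct, even with exact gradients. Let $r\ge2$, $n=r+1$, $\delta<\beta/(3r)$ and
\[
f(\X)=\delta\X_{nn}+\tfrac\beta4(\X_{11}-\X_{nn}-1/r)^2 .
\]
This function is convex and $\beta$-smooth, $\X^*=\diag(1/r,\dots,1/r,0)$ is a minimizer, and $\nabla^*=\diag(0,\dots,0,\delta)$. The point $\X_1=\X^*+\frac{3\delta}\beta\diag(1,-1,0,\dots,0)$ has rank $r$ and is within $5\delta/\beta$ of $\X^*$. It has $\nabla f(\X_1)=\diag(3\delta/2,0,\dots,0,-\delta/2)$ and $h(\X_1)=9\delta^2/(4\beta)$, so $\phi(\X_1)<4\delta$. For all small $\eta$, the next iterate is $\X_1-\eta\nabla f(\X_1)+\frac{\eta\delta}n\I$, which has rank $r+1$.

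\section{Discussion}
The rank of the SGD iterates can be controlled through the spectrum of the optimal gradient, without reference to the spectrum of a solution. From a warm start, and up to logarithmic factors, it suffices that the mini-batch noise be smaller in spectral norm than the eigen-gap, and Section \ref{sec:tight} shows that this much is necessary.

We do not know whether the powers of $\log(2r)$ in \eqref{eq:A} can be removed while keeping the rank at $r$. We also do not know whether $G$ can be replaced by $B$ in Theorem \ref{thm:global}. Our lower bound concerns Algorithm \ref{alg:sgd} with exact projections, and does not apply to methods that truncate the projection or average gradients across iterations. We have not tried to optimize the absolute constants.

\appendix

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}
Let $\U^+=\A\U$, $\M=(\U-\U^+)/\eta$ and $\W=\M-\nabla f(\U)+\nabla f(\U^+)$. Since $\M-\nabla f(\U)\in\mN(\U^+)$, we have $\rho(\U^+)\le\fn{\W}$. Nonexpansiveness of the gradient step gives $\fn{\W}\le\fn{\M}$. For any $\N\in\mN(\U)$ we have $\U=\Pi[\U+\eta\N]$, so $\fn{\M}\le\fn{\nabla f(\U)+\N}$. This proves the first chain of inequalities. By \eqref{eq:coco}, $\eta\le1/\beta$ and $\W-\nabla f(\U^+)\in\mN(\U^+)$,
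\[
f(\U)-f(\U^+)\ge\eta\ip{\W}{\M}+\tfrac\eta2\fn{\W-\M}^2=\tfrac\eta2\left(\fn{\W}^2+\fn{\M}^2\right).
\]
This proves the bound on $h(\A\U)$, and also $f(\U)-f(\U^+)\ge\eta\rho(\U^+)^2$.

Let $\U_j=\A^j\U$ and $\Psi_j=2\eta j(f(\U_j)-f(\V))+\fn{\U_j-\V}^2$. For $0\le j<m$, \eqref{eq:three} with $\E=0$ and the monotonicity of $\rho(\U_j)$ give
\[
\Psi_{j+1}-\Psi_j\le2\eta j(f(\U_{j+1})-f(\U_j))\le-2\eta^2j\rho(\U_m)^2 .
\]
Hence $\Psi_m\le\fn{\U-\V}^2-\eta^2m(m-1)\rho(\U_m)^2$, which implies the bound on $h(\A^m\U)$. By convexity, $f(\U_m)-f(\V)\ge-\rho(\V)\fn{\U_m-\V}$, so $\Psi_m\ge-\eta^2m^2\rho(\V)^2$. Comparing the two bounds on $\Psi_m$ gives the last inequality.\qed

\section{Proof of Lemma \ref{lem:schur}}\label{app:schur}
Let $F(x)=x^q(1+x)^{-l}$. Suppose first that $l>q$. Bernoulli's inequality gives $(1+x)^l\ge(1+\frac{lx}{q+1})^{q+1}$ and $(1+x)^{l+1}\ge(1+\frac{lx}{q+2})^{q+2}$. Therefore
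\[
|F(x)|+|xF'(x)|\le\frac{Cx^q}{(1+lx)^{q+1}}\le Cl^{-q}\min\Big\{lx,\frac1{lx}\Big\}.
\]
So $g(y):=F(e^y)$ and its derivative have $L^2(\reals)$ norms at most $Cl^{-q}$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $g(y)=\int\hat g(\tau)e^{\mathrm{i}\tau y}d\tau$ with $\int|\hat g|\le Cl^{-q}$. Thus
\[
\mathbf{F}_{q,l}\circ\M=\int\hat g(\tau)\diag(\alpha_i^{\mathrm{i}\tau})\,\M\,\diag(\lambda_j^{-\mathrm{i}\tau})\,d\tau .
\]
The diagonal factors are unitary, and the bound follows.

If $l=q$, then $F$ increases from $0$ to $1$, and $F(x)=\int_0^\infty\mathbf{1}[x>\theta]F'(\theta)d\theta$. It suffices to treat the pattern $\mathbf{1}[x_{ij}>\theta]$ for a fixed $\theta$. Order the columns by increasing $\lambda_j$. The ones in each row then form an initial segment. Split this segment, according to the binary expansion of its length, into dyadic intervals of distinct lengths. For a fixed length, these intervals form all-one blocks with pairwise disjoint row sets and pairwise disjoint column sets. Restricting $\M$ to such blocks does not increase its spectral norm. There are at most $1+\log_2m$ lengths, which gives the bound.\qed

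\section{Proofs of Corollaries \ref{cor:init} and \ref{cor:sample}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:init}]
Take $\eta=1/\beta$ and $\zeta:=\min\{\beta\dist(\X_0,\mX^*),\sqrt{\beta h(\X_0)}\}\le c\theta$. By item 1 of Lemma \ref{lem:couple} with $T=2$, with probability at least $1-p$ the noise $\E$ of the step satisfies $|\E|_k\le\omega\le c\theta$. Smoothness, nonexpansiveness of $\A$, \eqref{eq:grad} and Lemma \ref{lem:exact} give
\[
\beta\fn{\X_0-\A\X_0}\le2\zeta,\qquad\fn{\nabla f(\X_0)-\nabla^*}\le2\zeta,\qquad h(\A\X_0)\le\zeta^2/\beta .
\]
For $c$ small, Lemma \ref{lem:step} shows that $\A\X_0$ and $\X_1$ have rank at most $k$. By \eqref{eq:move}, $\beta\fn{\X_0-\X_1}\le2\zeta+\omega$. By \eqref{eq:value} with $\V=\A\X_0$, $\beta h(\X_1)\le3\zeta^2+\omega^2/2$.

Let $\N=\beta(\X_0-\X_1)-\nabla f(\X_0)-\E\in\mN(\X_1)$. For every $\Y\in\mS_n$, \eqref{eq:dual} gives
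\[
\ip{\nabla f(\X_1)}{\X_1-\Y}\le\ip{\nabla f(\X_1)+\N}{\X_1-\Y}\le(2\beta\fn{\X_0-\X_1}+\omega)\fn{\X_1-\Y}.
\]
By Moreau's decomposition, $\rho(\X_1)$ is the norm of the projection of $-\nabla f(\X_1)$ onto the closed cone generated by $\mS_n-\X_1$. Hence $\rho(\X_1)\le4\zeta+3\omega$, and $\phi(\X_1)\le\theta$ for $c$ small.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
Item 1 follows by substituting $\eta$ in Theorem \ref{thm:main}. For item 2, let $\X^*$ be the minimizer closest to $\X_1$. By \eqref{eq:three} and $\fn{\X_{t+1}-\A\X_t}\le\eta\fn{\E_t}$,
\[
h(\X_{t+1})\le\frac{\fn{\X_t-\X^*}^2-\fn{\X_{t+1}-\X^*}^2}{2\eta}-\ip{\E_t}{\A\X_t-\X^*}+\eta\fn{\E_t}^2 .
\]
The inner product has mean zero. Summing gives the standard bound $\mathbb{E}\,h(\X_\tau)\le\frac{D^2}{2\eta(T-1)}+\frac{\eta\sigma^2}{L}$. By Markov's inequality, $h(\X_\tau)$ is at most four times this quantity with probability at least $3/4$. Intersecting with the event of Theorem \ref{thm:main} and substituting $\eta$ completes the proof.
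\end{proof}

\section{Comparison with the Hypotheses of \cite{Garber20}}\label{app:compare}
Suppose $\rank(\X^*)=r$ and $\rank(\X_1)\le r$. Write $d=\fn{\X_1-\X^*}$, $\lambda=\lambda_r(\X^*)$ and $\bP=\bP_{\X_1}$. Since $\bP_{\X^*}=\I-\Q$,
\[
\fn{\Q\bP}^2\le r-\trace(\bP\bP_{\X^*})=\fn{(\I-\bP)\bP_{\X^*}}^2\le\frac{\fn{(\I-\bP)\X^*}^2}{\lambda^2}\le\frac{d^2}{\lambda^2}.
\]
Using the normal vector $-\mu_1\I-(\I-\bP)\Z(\I-\bP)$ and $\sn{\Z}\le2B$, we get $\rho(\X_1)\le\beta d+2\fn{\Z\bP}\le\beta d+4Bd/\lambda$. By convexity $h(\X_1)\le\rho(\X_1)d$, so
\[
\phi(\X_1)\le2\rho(\X_1)+\beta d\le(3\beta+8B/\lambda)d\le\frac{d}{R_0}\cdot\frac{\delta}{\sqrt r}.
\]
Since $\log^2(2r)=O(\sqrt r)$, the warm-start condition in \eqref{eq:A} holds when $d\le cR_0$. The batch-size of \cite{Garber20} meets \eqref{eq:A} for $p=1/2$, up to a constant. Since $\delta\le2\min\{B,G\}$, the step-size in \eqref{eq:old} is at most $1/(r\beta\log(2T))$, and \eqref{eq:A} implies $\Lambda/L=O(1)$. With this step-size, item 2 of Theorem \ref{thm:main} gives $h(\X_T)=O(GR_0\log T/\sqrt T)$.

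\end{document}
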